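\documentclass[10pt]{IEEEtran}

\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{mydef}{Definition}
\newtheorem{myteo}{Theorem}
\newtheorem{mypro}{Proposition}
\newtheorem{mycor}{Corollary}
\newtheorem{mylem}{Lemma}
\newtheorem{myexe}{Example}

\newcommand{\F}{\mathbb{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\ev}{ev}

\begin{document}

\title{Decoding up to the Packing Radius: Polynomial Codes in Poset Metrics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In a poset metric, the packing radius of a code can be nearly as large as its minimum distance. We ask whether the errors within this radius can all be corrected efficiently. We answer the question for Reed--Solomon codes and their versions with derivatives. These codes exist whenever the size of the field is at least the width of the poset, and no code of the same size has a larger packing radius. The answer has two parts.

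In the first part, the decoder may store a short list of ideals, chosen once for the poset and the dimension. We show that it can then correct every error up to the exact packing radius in polynomial time. This holds for every poset, rate and characteristic.

In the second part, nothing is stored. Three quarters of the packing radius can still be reached in polynomial time. However, if the randomized exponential time hypothesis holds, reaching the whole radius at length $n$ requires time $n^{\Omega(\log n)}$ in the worst case, already for Reed--Solomon codes in characteristic $11$ and posets with two levels.
\end{abstract}

\begin{IEEEkeywords}
Poset codes, packing radius, Reed--Solomon codes, decoding with preprocessing.
\end{IEEEkeywords}

\section{Introduction}

In the Hamming metric, a Reed--Solomon code of minimum distance $d$ has packing radius $\lfloor (d-1)/2\rfloor$, and the classical algorithms correct that many errors. In the poset metrics of Brualdi, Graves and Lawrence \cite{bgl}, the packing radius $R$ only satisfies
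\[ \left\lfloor \frac{d-1}{2}\right\rfloor \leq R \leq d-1 .\]
D'Oliveira and Firer \cite{df} showed that, for a general poset, finding $R$ is a poset version of the partition problem. We ask whether a radius with such an indirect description can be attained by an efficient decoder.

Reed--Solomon codes are a natural test. They have the same minimum distance in every poset metric, while their packing radius varies with the poset and is always the best possible. We treat them together with the codes of Rosenbloom and Tsfasman \cite{rt}, which allow smaller fields.

Syndrome decoding works for any poset \cite{fp}, but its tables are in general of exponential size. For disjoint chains of equal size there is an efficient decoder up to half the distance \cite{gz}. List decoders give more, since their output can be filtered by poset distance. For anti-chains and for disjoint chains of equal size, at length $n$ and dimension $k$, they reach any radius below the Johnson radius $n-\sqrt{n(k-1)}$ \cite{gs,nielsen}. In large characteristic they now reach $n-k-\varepsilon n$, in polynomial time with an exponent depending on $\varepsilon$ \cite{bcpzz,lgz}. This does not settle our question, because $R$ can be as large as $n-k$, and in small characteristic the lists can be superpolynomial just beyond the Johnson radius \cite{agg}. In the related weighted-Hamming metric, Bitzer, Ravagnani and Weger \cite{brw} decode concatenated codes up to a lower bound on their packing radius. We know of no earlier efficient decoder that attains the optimal packing radius for every poset.

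We first allow preprocessing, in the sense of Bruck and Naor \cite{bn}: the decoder may use a polynomial amount of data that does not depend on the received word. We show that $2(d-R)$ ideals suffice to decode up to $R$ in polynomial time, for every poset and with no condition on the rate or the characteristic (Theorem \ref{main}). The decoder is a form of the weighted interpolation of Guruswami and Sudan \cite{gs} and Koetter and Vardy \cite{kv}, which has also been used for the Lee and Euclidean metrics \cite{pv}. What is new is that the disjointness of the balls, by itself, guarantees one choice of weights that works for all errors. For series-parallel posets and posets of bounded width, we find such weights in polynomial time.

We then remove the preprocessing. For every poset, $\lceil 3R/4\rceil$ can be reached in polynomial time (Theorem \ref{three}). On the other hand, under the randomized exponential time hypothesis and for any fixed $\eta>0$, reaching $(1-n^{-\eta})R$ requires time $n^{\Omega(\log n)}$ for certain Reed--Solomon codes in characteristic $11$ (Theorem \ref{hard}). Under that hypothesis, therefore, the preprocessing cannot be dispensed with. We do not determine whether the constant $3/4$ is optimal.

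\section{Preliminaries}

\subsection{The Poset Metric}

Let $P$ be a poset on $[n]=\{1,\ldots,n\}$. An \textbf{ideal} is a downward closed subset, and a \textbf{filter} is the complement of an ideal. We write $\langle X\rangle$ for the least ideal containing $X$. The $P$-distance on $\F_q^n$ is
\[ d_P(v,w)=|\langle \supp(v-w)\rangle| .\]
The \textbf{packing radius} of a code is the largest integer $r\geq0$ for which the balls of radius $r$ around its code-words are pairwise disjoint. To \textbf{decode up to $r$} is to recover a code-word $c$ from any $y$ with $d_P(y,c)\leq r$. If $r$ does not exceed the packing radius, then $c$ is the unique code-word nearest to $y$.

An ideal other than $P$ can be enlarged by a minimal element of its complement. Hence, for $r\leq n$, every ideal of size at most $r$ lies in one of size exactly $r$.

Polynomial time means time polynomial in $n$ and $q$. The dependence on $q$ comes only from finding roots of univariate polynomials, and becomes polynomial in $\log q$ if this is done by a randomized algorithm.

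\subsection{The Polynomial Codes of a Poset}

Choose $\alpha_1,\ldots,\alpha_n\in\F_q$ so that $i$ and $j$ are comparable whenever $\alpha_i=\alpha_j$. By Dilworth's theorem, this is possible exactly when $q$ is at least the width of $P$, the size of its largest anti-chain. Let $\mu(i)$ be the number of $j\succ i$ with $\alpha_j=\alpha_i$. For $f\in\F_q[X]$, let $\ev(f)_i$ be the coefficient of $(X-\alpha_i)^{\mu(i)}$ in the expansion of $f$ in powers of $X-\alpha_i$.

\begin{mydef}
For $1\leq k\leq n$, we call
\[ C=\{\ev(f):\deg f<k\}\subseteq \F_q^n \]
a \textbf{polynomial code} of $P$. Throughout, $d=n-k+1$ and $R$ is the packing radius of $C$.
\end{mydef}

When the $\alpha_i$ are distinct, $C$ is a Reed--Solomon code. In general it is the code of \cite{rt} for a partition of $P$ into chains.

For $A\subseteq P$, put $G_A=\prod_{i\in A}(X-\alpha_i)$. A filter $A$ meets each chain $\{i:\alpha_i=\alpha\}$ in a top segment, and therefore
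\begin{equation}\label{div}
\ev(f)\text{ vanishes on }A \iff G_A \text{ divides } f .
\end{equation}
Taking $A=P$ shows that every vector is $\ev(g)$ for a unique $g$ of degree less than $n$. It also follows that a nonzero code-word can vanish on a filter of size $k-1$ but not on a larger one. So $C$ has dimension $k$ and minimum distance $d$, and is an MDS poset code \cite{hk}.

The next proposition is the partitioning argument of \cite{df} combined with the Singleton bound. See \cite{brw} for its weighted-Hamming analogue.

\begin{mypro}\label{radius}
The radius $R$ is the largest $r$ such that $|I\cup J|<d$ for all ideals $I,J$ of size at most $r$. No code in $\F_q^n$ with $q^k$ words, linear or not, has a larger packing radius.
\end{mypro}

\begin{proof}
If the balls of radius $r$ around distinct $c,c'\in C$ meet, then $c-c'$ is supported in the union of two ideals of size at most $r$. This union is an ideal, so it has at least $d$ elements.

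Conversely, let $I,J$ be ideals of size at most $r$ with $|I\cup J|\geq d$. At most $k-1$ coordinates lie outside $I\cup J$, so any code with $q^k$ words has distinct words $c,c'$ that agree on them. The vector equal to $c'$ on $I$ and to $c$ elsewhere is within distance $r$ of both.
\end{proof}

For $k=1$, the number $R$ is the packing radius of the poset defined in \cite{df}.

\begin{myexe}
Let $n\geq16$ be a power of two. Place a Boolean lattice with $n/4$ elements above a chain with $3n/4$ elements, and let $k=n/16$. By Kleitman's inequality \cite{kleitman}, two filters that each contain half of a Boolean lattice share at least a quarter of it. So any two filters of $P$ of size at least $n/8$ share $k$ elements, and $R\geq 7n/8$. In comparison, $(d-1)/2=15n/32$, and the Johnson radius is about $3n/4$.
\end{myexe}

\section{The Decoder of a List of Ideals}

In this section we attach a decoder to any list of ideals. Its performance will depend only on the sizes of pairwise unions, the same quantities that determine $R$.

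\begin{mydef}
The \textbf{slack} of two ideals is
\[ \sigma(I,J)=d-|I\cup J| .\]
\end{mydef}

If $A$ and $B$ are the complements of $I$ and $J$, then
\begin{equation}\label{slack}
|A\cap B|=k-1+\sigma(I,J).
\end{equation}

\begin{mydef}
Let $\cL=(I_1,\ldots,I_N)$ be a list of ideals, with repetitions allowed. The \textbf{cost} of $\cL$ and the \textbf{score} of an ideal $I$ are
\[ E(\cL)=\sum_{i\leq j}\sigma(I_i,I_j),\qquad S(\cL,I)=\sum_{j}\sigma(I,I_j). \]
We say that $\cL$ \textbf{captures} $I$ if
\[ (N+1)\,S(\cL,I)>E(\cL). \]
\end{mydef}

A list that captures $I$ captures every ideal contained in $I$. The empty list captures nothing.

\begin{myexe}
The list $(J)$ captures $I$ exactly when
\[ |J|+2|I\setminus J|<d .\]
This is the usual condition for decoding errors and erasures after erasing $J$.
\end{myexe}

The following theorem adapts the interpolation method of \cite{gs,nielsen,kv}.

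\begin{myteo}\label{interp}
Given a polynomial code $C$, a list $\cL$ of $N\geq1$ ideals and $y\in\F_q^n$, one can compute, in time polynomial in $n$, $q$ and $N$, a set of at most $N$ code-words that contains every $c\in C$ for which $\cL$ captures $\langle\supp(y-c)\rangle$.
\end{myteo}

\begin{proof}
Let $A_j$ be the complement of $I_j$, and let $m_i$ be the number of $j$ with $i\in A_j$. Write $y=\ev(g)$ with $\deg g<n$, and put $E=E(\cL)$,
\[ D=N(k-1)+\left\lfloor \frac{E}{N+1}\right\rfloor , \]
\[ H_a=\prod_{i\in P}(X-\alpha_i)^{\max\{m_i-a,0\}}\qquad(0\leq a\leq N). \]
We look for a nonzero polynomial
\[ Q=\sum_{a=0}^N Q_a(X)Y^a=\sum_{a=0}^N \widetilde Q_a(X)\,(Y-g(X))^a \]
such that $\deg Q_a\leq D-a(k-1)$ and $H_a$ divides $\widetilde Q_a$ for every $a$. A negative degree bound means that $Q_a=0$.

The divisibility conditions are homogeneous linear equations in the coefficients of the $Q_a$. By \eqref{slack}, their number is
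\begin{align*}
\sum_{a}\deg H_a&=\sum_{i\in P}\binom{m_i+1}{2}=\sum_{j\leq j'}|A_j\cap A_{j'}|\\
&=(k-1)\binom{N+1}{2}+E .
\end{align*}
The number of unknowns is at least $\sum_a (D-a(k-1)+1)$, which equals
\[ (k-1)\binom{N+1}{2}+(N+1)\left(\left\lfloor \frac{E}{N+1}\right\rfloor+1\right). \]
This is larger, so $Q$ exists. Since $D\leq Nn$, linear algebra finds it in polynomial time.

Now let $c=\ev(f)$ with $\deg f<k$, and suppose that $\cL$ captures $I=\langle\supp(y-c)\rangle$. Let $A$ be the complement of $I$. By \eqref{div}, $G_A$ divides $f-g$. So the term of index $a$ in
\[ Q(X,f)=\sum_a \widetilde Q_a\,(f-g)^a \]
is divisible by $H_aG_A^a$, and hence by $\prod_{i\in A}(X-\alpha_i)^{m_i}$. The degree of this product is
\[ \sum_{j}|A\cap A_j|=N(k-1)+S(\cL,I)>D .\]
But $Q(X,f)$ has degree at most $D$. Therefore $Q(X,f)=0$.

As $Q$ has degree at most $N$ in $Y$, it has at most $N$ roots $f$. Those of degree less than $k$ can be found in polynomial time \cite{rr}.
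\end{proof}

\section{The Decoding Problem with Preprocessing}

We now look for one list that captures every ideal of size at most $R$. We first prove that a short one exists, and then give a procedure that builds one.

\subsection{The General Case}

\begin{mydef}
A nonempty family $\cF$ of ideals is \textbf{compatible} if $\sigma(I,J)\geq1$ for all $I,J\in\cF$, equal or not. We write
\[ t(\cF)=\max_{I\in\cF}\sigma(I,I)\leq d .\]
\end{mydef}

By Proposition \ref{radius}, the ideals of size at most $R$ form a compatible family. The packing radius is determined by two ideals that are as far apart as possible. To decode, we ask the same of a longer list. The argument is a discrete relative of Jung's theorem, which bounds the radius of a Euclidean set in terms of its diameter.

\begin{mylem}\label{spread}
Every compatible family $\cF$ has a list of $2t(\cF)$ members that captures all members of $\cF$.
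\end{mylem}

\begin{proof}
Put $t=t(\cF)$ and $N=2t\geq2$. Among all lists of $N$ members of $\cF$, choose $\cL=(I_1,\ldots,I_N)$ minimizing
\[ T=\sum_{i<j}\sigma(I_i,I_j). \]
Then $T\geq N(N-1)/2$ by compatibility, and $E(\cL)\leq T+Nt$.

Let $I\in\cF$. Replacing $I_j$ by $I$ does not decrease $T$, so
\[ \sum_{i\neq j}\sigma(I,I_i)\geq\sum_{i\neq j}\sigma(I_j,I_i) \]
for each $j$. Summing over $j$ gives $(N-1)S(\cL,I)\geq 2T$. Hence
\begin{align*}
(N+1)S(\cL,I)&\geq T+\frac{N+3}{N-1}\,T\\
&\geq T+\frac{N(N+3)}{2}\\
&>T+Nt\geq E(\cL).\qedhere
\end{align*}
\end{proof}

\begin{myteo}\label{main}
For every poset $P$ and every $k$ there is a list of $2(d-R)$ ideals of $P$ with the following property. Given this list, any polynomial code of $P$ of dimension $k$ can be decoded up to its packing radius $R$ in polynomial time. The algorithm and the polynomial are the same for all posets and codes.
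\end{myteo}

\begin{proof}
By Proposition \ref{radius}, $R$ depends only on $P$ and $k$, and the ideals of size exactly $R$ form a compatible family $\cF$ with $t(\cF)=d-R$. The list given by Lemma \ref{spread} captures these ideals, and hence all smaller ones. Apply Theorem \ref{interp} and return the candidate nearest to $y$ in the $P$-distance.
\end{proof}

For Reed--Solomon codes the same proof covers other metrics, including the weighted-Hamming metric of \cite{brw}.

\begin{mycor}
Let $\omega$ be a weight on $\F_q^n$ that is integer valued and computable in polynomial time. Suppose that $\supp(v)\subseteq\supp(w)$ implies $\omega(v)\leq\omega(w)$. Given a suitable list of $2d$ subsets of $[n]$, a Reed--Solomon code of Hamming distance $d$ can be decoded in polynomial time up to its packing radius for $\omega$.
\end{mycor}

\begin{proof}
Take $P$ to be an anti-chain, so that every subset is an ideal. Let $\cF$ consist of the supports of the vectors whose weight is at most the packing radius for $\omega$. The second paragraph of the proof of Proposition \ref{radius} shows that $\cF$ is compatible. Also $t(\cF)=d$, since $\emptyset\in\cF$. Apply Lemma \ref{spread} and Theorem \ref{interp}, and return the candidate nearest to $y$ for $\omega$.
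\end{proof}

\subsection{The Greedy Method}

A simpler way to build a list is to keep appending an ideal that has not yet been captured. This is a version of the perceptron algorithm \cite{novikoff}, and it stops quickly.

\begin{mylem}\label{greedy}
Let $I_1,\ldots,I_N$ belong to a compatible family $\cF$. Suppose that $(I_1,\ldots,I_j)$ does not capture $I_{j+1}$, for $0\leq j<N$. Then
\[ N\leq 2t(\cF)\ln(N+1), \]
and in particular $N=O(d\log 2d)$.
\end{mylem}

\begin{proof}
Put $t=t(\cF)$, and let $E_j$ be the cost of $(I_1,\ldots,I_j)$, with $E_0=0$. The score of $I_{j+1}$ for this list is at most $E_j/(j+1)$. Thus
\[ E_{j+1}\leq E_j+\frac{E_j}{j+1}+t, \]
that is,
\[ \frac{E_{j+1}}{j+2}\leq\frac{E_j}{j+1}+\frac{t}{j+2}. \]
Summing gives $E_N/(N+1)\leq t\ln(N+1)$. On the other hand, $E_N\geq N(N+1)/2$ by compatibility.
\end{proof}

A poset is \textbf{series-parallel} if it can be built from single elements by taking disjoint unions and by placing one poset entirely above another. Hierarchical posets and disjoint unions of chains of any sizes are examples.

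\begin{mycor}
Polynomial codes of series-parallel posets, and of posets of bounded width, can be decoded up to the packing radius in polynomial time with no stored data.
\end{mycor}

\begin{proof}
With $m_i$ as in the proof of Theorem \ref{interp},
\[ S(\cL,I)=\sum_j(d-|I_j|)-\sum_{i\in I}m_i .\]
So an ideal of size $r$ with the least score is one that maximizes $\sum_{i\in I}m_i$. We can find it in polynomial time in both cases. For width $w$, we enumerate the at most $(n+1)^w$ ideals. For a series-parallel poset, we compute the optimum for every size recursively. An ideal of a disjoint union is a pair of ideals. If one poset lies above another, an ideal either lies in the lower one or consists of the lower one and an ideal of the upper one.

Let $N_0$ be the largest integer with $N_0\leq2d\ln(N_0+1)$. For each $r<d$, start from the empty list and append an uncaptured ideal of size $r$, until none is left or the list has length $N_0$. By Lemma \ref{greedy}, the list for $r=R$ captures every ideal of size $R$. Apply Theorem \ref{interp} to all $d$ lists and return the nearest candidate.
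\end{proof}

For an arbitrary poset, the channel itself can supply the uncaptured ideals.

\begin{mycor}
Suppose that words of a polynomial code are sent repeatedly, always with errors of $P$-weight at most $R$. Suppose also that the receiver knows $P$ and the code, and is told the sent word whenever it fails to decode it. Then a receiver that starts with no stored data, and uses polynomial time per word, can ensure that it fails only $O(d\log 2d)$ times in total.
\end{mycor}

\begin{proof}
The receiver keeps a list, initially empty, and returns the nearest candidate from Theorem \ref{interp} if there is one. After a failure it appends $\langle\supp(y-c)\rangle$, which cannot have been captured. Apply Lemma \ref{greedy} to the ideals of size at most $R$.
\end{proof}

\section{The Decoding Problem without Preprocessing}

From now on the decoder receives only the poset, the code and one word. It is not given $R$.

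\subsection{Three Quarters of the Radius}

A single ideal of each size is easy to find, and this already gives a fixed fraction of the radius.

\begin{myteo}\label{three}
Every polynomial code of every poset can be decoded up to $\lceil 3R/4\rceil$ in polynomial time with no stored data.
\end{myteo}

\begin{proof}
For each $r<d$, choose any ideal $J_r$ of size $r$. Let $\cL_r$ consist of $n$ copies of $\emptyset$ and $n$ copies of $J_r$. Apply Theorem \ref{interp} to each $\cL_r$ and return the nearest candidate. It suffices to show that $\cL_R$ captures every ideal $I$ with $|I|\leq\lceil 3R/4\rceil$.

Since $|I|\leq R$, we have $\sigma(I,J_R)\geq1$, and so
\[ S(\cL_R,I)\geq n(d-|I|+1). \]
The cost has $n(2n+1)$ terms, of which $n(3n+1)/2$ involve a copy of $J_R$. Hence
\[ E(\cL_R)=n(2n+1)d-\frac{n(3n+1)}{2}R .\]
Therefore $I$ is captured whenever
\[ |I|-1<\frac{3n+1}{4n+2}R=\frac{3R}{4}-\frac{R}{8n+4}. \]
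This holds because $|I|-1\leq 3R/4-1/4$ and $R<n$.
\end{proof}

\subsection{The Quadric Poset of a Formula}

We now turn to the lower bound. The difficulty is that our decoding instances must stay within the packing radius, so we must control all ideals of a given size. We begin by rewriting a satisfiability problem in terms of matrices. Grouping variables into blocks of square-root size, and separating the blocks by a coloring, are standard devices; see \cite{aim,cygan}.

\begin{mydef}
Let $T_1,\ldots,T_m\subseteq\F_{11}^m$. A \textbf{solution} is a skew-symmetric $m\times m$ matrix over $\F_{11}$ whose $i$th column lies in $T_i$ for every $i$.
\end{mydef}

\begin{mylem}\label{matrix}
Let $g,\Delta\geq1$ be integers and $m=(3\Delta+1)g$. Let $\psi$ be a 3-CNF formula with no empty clause and at most $g^2$ variables, each occurring in at least one and at most $\Delta$ clauses. In time $2^{O(m)}$ one can construct $T_1,\ldots,T_m$ whose solutions are in bijection with the satisfying assignments of $\psi$.
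\end{mylem}

\begin{proof}
Split the variables into blocks $V_1,\ldots,V_g$ of size at most $g$. Say that two clauses conflict if some block meets both. A clause conflicts with fewer than $3\Delta g$ others. So we can greedily color the clauses with $3\Delta g$ colors, giving conflicting clauses different colors. Each color has at most $g$ clauses.

For an assignment $\tau$, define a matrix $M(\tau)$ as follows. Let $i\leq g$ and $j\leq3\Delta g$. At most one clause of color $j$ meets $V_i$. If there is one, entry $(i,g+j)$ is the number in $\{0,\ldots,7\}$ whose binary digits are the values of the variables of $V_i$ in that clause, in a fixed order. Entry $(g+j,i)$ is its negative. All other entries are zero.

For $i\leq g$, column $i$ determines, and is determined by, the values on $V_i$. Let $T_i$ consist of all such columns. Column $g+j$ determines, and is determined by, the values of the at most $3g$ variables in the clauses of color $j$. Let $T_{g+j}$ consist of the columns coming from values that satisfy these clauses.

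Distinct satisfying assignments then give distinct solutions. Conversely, let $M$ be a solution. Its first $g$ columns are those of some $M(\tau)$, and by skew-symmetry so are its first $g$ rows. The remaining entries of both matrices are zero, so $M=M(\tau)$. The last $3\Delta g$ columns show that $\tau$ satisfies $\psi$.
\end{proof}

Fix $T_1,\ldots,T_m$ with $m\geq4$, and an integer $\ell\geq1$. Let
\[ U=\F_{11}^m\times\F_{11}^m\times\F_{11}^\ell ,\]
with elements written $z=(\lambda,u,w)$. Define
\[ \varphi(z)=\lambda\cdot u,\qquad \beta(z,z')=\lambda\cdot u'+\lambda'\cdot u ,\]
and let $Z=\{z\in U:\varphi(z)=0\}$. Put
\[ b=|Z|,\qquad h=11^{m+\ell},\qquad s=h/11 .\]
Counting the choices of $u$ for each $\lambda$ gives
\begin{equation}\label{size}
11^{2m+\ell-1}\leq b\leq 11^{2m+\ell}.
\end{equation}

\begin{mydef}
A vector $(\lambda,u,w)$ is \textbf{forbidden} if $\lambda=0$ and $u\neq0$, or if $\lambda$ is the $i$th unit vector and $u\notin T_i$. An ordered pair $(z,z')$ is \textbf{free} if $\beta(z,z')=0$ and $z-z'$ is not forbidden. The \textbf{quadric poset} has ground set $Z\times\{0,1\}$, and its only strict relations are
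\[ (z,0)\prec(z',1)\quad\text{when $(z,z')$ is not free.} \]
\end{mydef}

This poset has $n=2b$ elements. Each of them is maximal or minimal, so it is in the standard form of \cite{df}.

For an $m\times m$ matrix $M$, let
\[ W_M=\{(\lambda,M\lambda,w):\lambda\in\F_{11}^m,\ w\in\F_{11}^\ell\} ,\]
a subspace with $h$ elements. If $M$ is a solution, then $W_M\subseteq Z$ and every pair from $W_M$ is free. The next lemma is a robust converse.

\begin{mylem}\label{rigid}
Let $B_0,B_1\subseteq Z$ each have more than $h/2$ elements, and suppose that every pair in $B_0\times B_1$ is free. Then $B_0\cup B_1\subseteq W_M$ for some solution $M$.
\end{mylem}

\begin{proof}
Let $K=\{(0,0,w):w\in\F_{11}^\ell\}$, and let $W_j$ be the span of $B_j\cup K$. Since $|W_j|>h/11$, the space $W_j/K$ has dimension at least $m$. The form $\beta$ is nondegenerate on $U/K$, which has dimension $2m$, and $W_0/K$ is orthogonal to $W_1/K$. So both have dimension $m$, and each is the orthogonal complement of the other. In particular $|W_0|=h$.

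By the Schwartz--Zippel lemma, a nonzero quadratic form on $W_0$ has at most $2h/11$ zeros. As $\varphi$ vanishes on $B_0$, it vanishes on $W_0$. Since
\[ \beta(z,z')=\varphi(z+z')-\varphi(z)-\varphi(z') ,\]
the space $W_0/K$ is its own orthogonal complement. Thus $W_0=W_1$, and we call this space $W$.

Let $v\in W$. The sets $B_0$ and $B_1+v$ each fill more than half of $W$, so they meet. Hence $v=z-z'$ for a free pair $(z,z')$, and $v$ is not forbidden.

In particular, every vector of $W$ with $\lambda=0$ lies in $K$. By dimension, $W=W_M$ for some matrix $M$. This matrix is skew-symmetric because $\lambda\cdot M\lambda=0$ for all $\lambda$. Its $i$th column lies in $T_i$ because $W$ has no forbidden vector.
\end{proof}

We now choose the code. Let $q=11^{2m+\ell+1}$. Identify $U$ with an $\F_{11}$-hyperplane of $\F_q$, and fix $\theta\in\F_q\setminus U$. Let $C$ be the Reed--Solomon code with evaluation points and dimension
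\[ \alpha_{(z,j)}=z+j\theta,\qquad k=b-2h+s+1 .\]
Then $d=b+2h-s$. By \eqref{size}, $q\leq61n$ and $0.49\leq k/n\leq0.5$.

\begin{mylem}\label{promise}
If there is at most one solution, then the packing radius of $C$ in the quadric poset satisfies $R\geq b+s$.
\end{mylem}

\begin{proof}
Let $I$ be an ideal of size $b+s$, and put
\[ B_0=\{z\in Z:(z,0)\notin I\},\quad B_1=\{z\in Z:(z,1)\in I\}. \]
Then $|B_1|=|B_0|+s$. Every pair in $B_0\times B_1$ is free, because $I$ is an ideal. By Lemma \ref{rigid}, either $|B_1|\leq h/2+s$, or $B_1\subseteq W_M$ for the unique solution $M$.

Consequently, the union of two ideals of size $b+s$ contains at most
\[ \max\{h,\ 3h/2+s,\ h+2s\}=3h/2+s \]
elements of $Z\times\{1\}$. Its size is thus at most $b+3h/2+s$, which is less than $d$ because $2s<h/2$. Smaller ideals lie in ideals of size $b+s$, so Proposition \ref{radius} applies.
\end{proof}

\subsection{The Lower Bound}

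We must still produce a word close to the code without knowing the solution. For this we use the gaps in subspace polynomials, which Ben-Sasson, Kopparty and Radhakrishnan \cite{bkr} used to construct large lists.

Let $G=\prod_{z\in Z}(X-z-\theta)$, and let $G^*$ be the quotient of $G$ on division by $X^h$. For $\gamma\in\F_q$, put
\[ y_\gamma=\ev(G+\gamma G^*) .\]
These $q$ words do not depend on the sets $T_i$.

\begin{mylem}\label{word}
Let $M$ be a solution and $W=W_M$. There are $\gamma\in\F_q$ and $c\in C$ such that $y_\gamma-c$ vanishes exactly on
\[ A=(W\times\{0\})\cup((Z\setminus W)\times\{1\}) .\]
Moreover, $d_P(y_\gamma,c)=b$.
\end{mylem}

\begin{proof}
Since $W$ is an $\F_{11}$-subspace, $L=\prod_{z\in W}(X-z)$ is a linear combination of the monomials $X^{11^j}$ \cite[Ch.~3]{ln}. So $L$ is additive and $\deg(L-X^h)\leq s$. Put $\gamma=L(\theta)$. Then $L(X-\theta)=L-\gamma$, and hence
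\[ G=(L-\gamma)H,\qquad H=\prod_{z\in Z\setminus W}(X-z-\theta). \]
It follows that $G-X^hH$ has degree at most $b-h+s$. Its quotient on division by $X^h$ is $G^*-H$, so
\[ \deg(G^*-H)\leq b-2h+s=k-1 .\]
Let $f=\gamma(G^*-H)$ and $c=\ev(f)\in C$. Then
\[ G+\gamma G^*-f=G+\gamma H=LH=G_A ,\]
which proves the first claim. Every pair from $W$ is free, so $A$ is a filter. Its complement is therefore an ideal, of size $b$.
\end{proof}

The \textbf{randomized exponential time hypothesis} states that, for some $\varepsilon>0$, no bounded-error randomized algorithm decides 3-SAT on $\nu$ variables in time $O(2^{\varepsilon\nu})$. We need two known results.

\begin{enumerate}
\item The hypothesis implies the same statement for formulas promised to have at most one satisfying assignment \cite{cikp}.
\item For every $\varepsilon>0$ there is a $\Delta$ with the following property. A 3-CNF formula on $\nu$ variables can be written, in time $2^{\varepsilon\nu}\nu^{O(1)}$, as a disjunction of at most $2^{\varepsilon\nu}$ 3-CNF formulas on the same variables, in each of which every variable occurs in at most $\Delta$ clauses \cite{ipz,ip}.
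\end{enumerate}

\begin{myteo}\label{hard}
Assume the randomized exponential time hypothesis. For every $\eta>0$ there is a $\delta>0$ such that no randomized algorithm running in time $O(n^{\delta\log_2 n})$ solves the following problem with probability at least $2/3$.

The input is a poset $P$ on $n$ elements, each maximal or minimal, a Reed--Solomon code $C$ of length $n$ over a field of characteristic $11$ and size at most $61n$, and a word $y$. It is promised that
\[ d_P(y,c)\leq(1-n^{-\eta})R \]
for some $c\in C$. The output is $c$.
\end{myteo}

\begin{proof}
Decreasing $\eta$ makes the problem easier, so we may assume that $1/\eta$ is an integer. By the first result above, choose $\varepsilon>0$ so that 3-SAT with at most one satisfying assignment has no randomized algorithm running in time $O(2^{3\varepsilon\nu})$. Let $\Delta$ be given by the second result. Suppose that a decoder exists for a value of $\delta$ to be fixed below.

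Take a formula with $\nu$ variables and at most one satisfying assignment, and write it as a disjunction as above. Each term $\psi$ also has at most one satisfying assignment. Discard the terms with an empty clause, and delete the unused variables from the others.

For each remaining term, apply Lemma \ref{matrix} with $g=\lceil\sqrt\nu\rceil$. Build the quadric poset and the code $C$ with $\ell=(m+2)/\eta$. This takes time $n^{O(1)}$, and
\[ \log_2 n\leq\kappa\sqrt\nu \]
for a constant $\kappa$ that depends only on $\Delta$ and $\eta$.

Run the decoder on every $y_\gamma$, stopping it at its time bound. For each output $c$, form the set of $z\in Z$ such that $y_\gamma$ and $c$ agree at $(z,0)$. Accept if this set is $W_M$ for a solution $M$, which can be checked in time $n^{O(1)}$. An unsatisfiable formula is never accepted.

If the formula is satisfiable, then some term has exactly one solution. For this term, Lemma \ref{promise} gives $R\geq b+s$. By \eqref{size}, and since $n\geq11^\ell$,
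\[ \frac{s}{n}\geq 11^{-m-2}=11^{-\eta\ell}\geq n^{-\eta}. \]
As $R\leq n$, we obtain
\[ b\leq R-s\leq(1-n^{-\eta})R .\]
So the word $y_\gamma$ of Lemma \ref{word} satisfies the promise. With probability at least $2/3$, the decoder returns the code-word of that lemma, and we accept.

The total running time is at most
\[ 2^{\varepsilon\nu}\,\nu^{O(1)}\,n^{\delta\log_2n+O(1)}\leq2^{(\varepsilon+\delta\kappa^2)\nu+O(\sqrt\nu)} .\]
For $\delta=\varepsilon/\kappa^2$ this is $O(2^{3\varepsilon\nu})$, a contradiction.
\end{proof}

Theorem \ref{main} applies to these same instances. Once $2(d-R)$ suitable ideals of the quadric poset have been stored, every word within the packing radius of $C$ can be decoded in polynomial time.

\begin{thebibliography}{99}

\bibitem{bgl} R. A. Brualdi, J. S. Graves, and K. M. Lawrence, ``Codes with a poset metric,'' \emph{Discrete Math.}, vol. 147, pp. 57--72, 1995.

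\bibitem{df} R. G. L. D'Oliveira and M. Firer, ``The packing radius of a code and partitioning problems: the case for poset metrics,'' arXiv:1301.5915.

\bibitem{rt} M. Yu. Rosenbloom and M. A. Tsfasman, ``Codes for the $m$-metric,'' \emph{Probl. Inf. Transm.}, vol. 33, 1997.

\bibitem{fp} M. Firer and J. A. Pinheiro, ``Bounds for complexity of syndrome decoding for poset metrics,'' arXiv:1411.0724.

\bibitem{gz} H. Gu and J. Zhang, ``Unique decoding of hyperderivative Reed--Solomon codes,'' arXiv:2601.03982.

\bibitem{gs} V. Guruswami and M. Sudan, ``Improved decoding of Reed--Solomon and algebraic-geometry codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 45, 1999.

\bibitem{nielsen} R. R. Nielsen, ``A class of Sudan-decodable codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, 2000.

\bibitem{bcpzz} J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang, and K. Z. Zheng, ``Algorithmic list decoding of Reed--Solomon codes up to capacity,'' arXiv:2609.08005.

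\bibitem{lgz} H. Lei, H. Gu, and J. Zhang, ``List decoding of hyperderivative Reed--Solomon codes up to the Singleton bound,'' arXiv:2612.44683.

\bibitem{agg} O. Alrabiah, R. Goyal, and V. Guruswami, ``Combinatorial limitations of list-decoding Reed--Solomon codes,'' arXiv:2611.07607.

\bibitem{brw} S. Bitzer, A. Ravagnani, and V. Weger, ``Weighted-Hamming metric: bounds and codes,'' arXiv:2601.12998.

\bibitem{bn} J. Bruck and M. Naor, ``The hardness of decoding linear codes with preprocessing,'' \emph{IEEE Trans. Inf. Theory}, vol. 36, 1990.

\bibitem{kv} R. Koetter and A. Vardy, ``Algebraic soft-decision decoding of Reed--Solomon codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 49, 2003.

\bibitem{pv} C. Peikert and A. Veliche Hostetler, ``List decoding Reed--Solomon codes in the Lee, Euclidean, and other metrics,'' in \emph{Proc. ITCS}, 2026.

\bibitem{hk} J. Y. Hyun and H. K. Kim, ``Maximum distance separable poset codes,'' \emph{Des. Codes Cryptogr.}, vol. 48, 2008.

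\bibitem{kleitman} D. J. Kleitman, ``Families of non-disjoint subsets,'' \emph{J. Combin. Theory}, vol. 1, 1966.

\bibitem{rr} R. M. Roth and G. Ruckenstein, ``Efficient decoding of Reed--Solomon codes beyond half the minimum distance,'' \emph{IEEE Trans. Inf. Theory}, vol. 46, 2000.

\bibitem{novikoff} A. B. J. Novikoff, ``On convergence proofs on perceptrons,'' in \emph{Proc. Symp. Mathematical Theory of Automata}, 1962.

\bibitem{aim} S. Aaronson, R. Impagliazzo, and D. Moshkovitz, ``AM with multiple Merlins,'' in \emph{Proc. IEEE Conf. Computational Complexity}, 2014.

\bibitem{cygan} M. Cygan \emph{et al.}, ``Tight lower bounds on graph embedding problems,'' \emph{J. ACM}, vol. 64, 2017.

\bibitem{bkr} E. Ben-Sasson, S. Kopparty, and J. Radhakrishnan, ``Subspace polynomials and limits to list decoding of Reed--Solomon codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, 2010.

\bibitem{ln} R. Lidl and H. Niederreiter, \emph{Finite Fields}, 2nd ed. Cambridge University Press, 1997.

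\bibitem{cikp} C. Calabro, R. Impagliazzo, V. Kabanets, and R. Paturi, ``The complexity of Unique $k$-SAT: an isolation lemma for $k$-CNFs,'' \emph{J. Comput. Syst. Sci.}, vol. 74, 2008.

\bibitem{ipz} R. Impagliazzo, R. Paturi, and F. Zane, ``Which problems have strongly exponential complexity?'' \emph{J. Comput. Syst. Sci.}, vol. 63, 2001.

\bibitem{ip} R. Impagliazzo and R. Paturi, ``On the complexity of $k$-SAT,'' \emph{J. Comput. Syst. Sci.}, vol. 62, 2001.

\end{thebibliography}

\end{document}
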